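# Minimax limits of spatial aggregation in spatio-temporal regression with isotropic errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Deb, Karmakar and Roy (2026) reduce spatio-temporal regression to time series regression by estimating spatial integrals of each response from irregular sites. We determine how accurately this can be done on the unit cube in dimension $d\ge2$, when the error correlation is continuous and isotropic but otherwise unknown. Suppose that the mean, scale and weight functions have $m$ bounded derivatives. For the worst network of covering radius $\varepsilon$, the minimax mean squared error then has order $\varepsilon^{d-1}+\varepsilon^{2m}$. Their algorithm attains this order for $m=1$, while no estimator satisfies their stated error bound. For the average of a centred, unit-variance isotropic field on the unit square, we obtain exact constants: the minimax error is asymptotic to $2/(\pi\sqrt N)$ on the $N$-point square grid and to $1/N$ on the best $N$ points. We also find the resulting minimax risk of pointwise Lipschitz regression, conditionally on exogenous covariates of any dimension.

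## 1 Introduction

A monitoring network reports a field at finitely many sites, whereas the quantity of interest is often a regional average or another weighted integral. The analyst usually has no control over the sites and knows little about the spatial correlation. The air pollution study of Roy et al. (2026), based on 38 intermittently active stations around Delhi, is a typical case. Those authors consider the model

$$Y_t(s)=\mu(X_t,s)+\sigma(X_t,s)Z_t(s),\qquad s\in\mathcal S=[0,1]^d,\tag{1}$$

where the covariate $X_t$ may be infinite-dimensional and the centred error fields $Z_t$ are independent over time. For a basis function $b$, they estimate the aggregated response

$$Y_t^*=\int_{\mathcal S}Y_t(s)b(s)\,ds$$

from the network $\Gamma_t$ of sites active at time $t$, and regress the result on $X_t$. A network is described by its resolution $\epsilon^*(\Gamma)=\sup_{s\in\mathcal S}\operatorname{dist}(s,\Gamma)$. Their Algorithm 1 lays a grid over $\mathcal S$, keeps the site nearest to each cell centre, and averages.

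Their Proposition 2 bounds the mean absolute error of this step, and the bound enters their central limit theorem through Assumption (A5). For constant $\mu$ and $b$, the bound is $O((\epsilon^*)^d)$. In their typical case the error correlation is isotropic, $\rho(|s-s'|)$, and is required to satisfy $\rho(r)=O(r^{-d-\delta})$. On a bounded domain, every correlation function obeys this upper bound. We therefore ask what accuracy isotropy alone can guarantee.

Stationarity alone would not support their algorithm. For the correlation $\cos\{2\pi\ell(s_1-s_1')\}$, the mean over a grid of spacing $1/\ell$ has mean squared error one, however large the integer $\ell$ is.

### 1.1 Existing literature and our contribution

The comparison of systematic, stratified and random sampling in the plane goes back to Quenouille (1949) and Matérn (1960), and the vulnerability of grids to aliasing is classical (Ripley, 1981, Chapter 3). Stein (1993, 1995) gave precise asymptotics for predicting integrals from a lattice, for a fixed and regularly behaved spectral density. Ritter (2000) surveys designs adapted to a given covariance, including the averaging argument that produces a good design for each covariance separately. For interpolation, Zaytsev and Burnaev (2017) found the minimax error on a grid over a smoothness class of stationary spectra, and Tuo and Wang (2020) studied misspecified Matérn models.

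The closest mathematical work is that of Iosevich and Rudnev (2007) on distance sets. They bound spherical averages of the Fourier transform of a well-distributed point set. The high-frequency bound $\varepsilon^{d-1}$ in our Proposition 1 is an estimate of their type, and we do not claim it as new. Radially averaged spectra also describe the variance of randomized integration in Pilleboue et al. (2015). On the sphere, Lubotzky et al. (1986) constructed points that behave well at all frequencies simultaneously.

To our knowledge, these works do not determine minimax risks over the full isotropic class. For $d\ge2$ and continuous isotropic correlations, our contributions are the following.

**(a)** We find the minimax order of the aggregation error for the worst network of a given resolution. The lower bound covers nonlinear estimators that know the correlation. It persists when the field is observed everywhere outside a periodic array of small holes.

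**(b)** For the average of a centred, unit-variance planar field, we find the exact asymptotic minimax error of the square grid and of the best design. On uniformly random sites, the gridding step of Roy et al. raises the worst-case mean squared error from order $1/N$ to order $(\log N/N)^{1/2}$.

**(c)** We derive the minimax risk for a Lipschitz mean coefficient in (1), conditionally on exogenous covariates. We also obtain the sharp form of the resolution condition in (A5).

Section 2 describes the framework and Section 3 states the main results. Section 4 gives a counterexample with a fixed correlation and treats monotone correlations. Section 5 concludes. All proofs are in the supplementary material.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm on the covariate space, and $\lambda$ for Lebesgue measure on $\mathcal S$. The Fourier transform of a signed measure is $\widehat\Delta(\xi)=\int e^{is\cdot\xi}\Delta(ds)$. For an integer $\ell$, the *cells* are the $\ell^d$ cubes of side $1/\ell$ that partition $\mathcal S$, and $\Gamma_\ell$ is the grid of their centres.

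Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $d,p,\alpha,m,b,\delta$ and the kernel introduced below. The relation $a\asymp a'$ means $ca'\le a\le Ca'$.

## 2 Spatial aggregation

### 2.1 Mathematical framework

Until Section 3.3 we work at one timepoint, conditionally on the covariate, and write $Y=\mu+\sigma Z$. Fix integers $p\ge d\ge2$ and $m\ge1$, a number $\alpha\ge0$, and a weight $b\in C^m(\mathcal S)$ with $\int b^2=1$.

Let $\Phi_p$ be the class of continuous functions $\rho$ for which $\rho(|s-s'|)$ is a correlation function on $\mathbb R^p$. By Schoenberg (1938), these are the functions

$$\rho(r)=\int_{[0,\infty)}\Omega_p(\omega r)\,G(d\omega).$$

Here $G$ is a probability measure, and $\Omega_p(|s|)=\mathbb Ee^{is\cdot\Theta}$ with $\Theta$ uniform on the unit sphere of $\mathbb R^p$. For example, $\Omega_2$ is the Bessel function $J_0$. We make two assumptions.

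**(B1)** $Z$ is a centred measurable field with covariance $\rho(|s-s'|)$, where $\rho\in\Phi_p$ and $\int\omega^{2\alpha}G(d\omega)\le1$.

**(B2)** $\mu$ and $\sigma$ belong to $C^m(\mathcal S)$, and their partial derivatives of orders $0,\dots,m$ are bounded by one.

The main case is $p=d$ and $\alpha=0$, in which (B1) allows every continuous isotropic correlation. A larger $\alpha$ imposes mean-square smoothness. A larger $p$ says that $Z$ is a section of an isotropic field of higher dimension. The relevant exponent is

$$\gamma=\begin{cases}d-1,&p=d,\\ d-\tfrac12,&p=d+1,\\ d,&p\ge d+2.\end{cases}$$

The minimax risk of a network $\Gamma\subset\mathcal S$ is

$$\mathcal R(\Gamma)=\inf_T\ \sup_{\text{(B1), (B2)}}\mathbb E(T-Y^*)^2,$$

where $T$ is any measurable function of $\{Y(s):s\in\Gamma\}$. Networks are finite unless stated otherwise.

### 2.2 Estimation methodology

We use estimators $\widehat Y=\int Yb\,d\nu$, where $\nu$ is a signed measure on $\Gamma$. Call $\nu$ a *rule of order $m$* on $\ell^d$ cells if $\nu=\sum_H\nu_H$, where for each cell $H$:

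- $\nu_H$ is supported within distance $C/\ell$ of $H$;
- $\nu_H$ has total variation at most $C\ell^{-d}$;
- $\int g\,d\nu_H=\int_Hg\,d\lambda$ for all polynomials $g$ of degree less than $m$.

After rounding, Algorithm 1 of Roy et al. takes $\ell=\lceil\sqrt d/\epsilon^*\rceil$ and gives mass $\ell^{-d}$ to the site nearest to each centre. It is a rule of order one, and we call it the *nearest-site rule*.

Higher orders follow from local polynomial reproduction (Wendland, 2005). Fix interior points of the unit cube that are unisolvent for polynomials of degree less than $m$. By continuity, they remain unisolvent, with bounded interpolatory weights, when each is moved by at most some $\delta_0>0$. If $\epsilon^*(\Gamma)\le\varepsilon\le\delta_0$, take $\ell=\lfloor\delta_0/\varepsilon\rfloor$, copy these points into each cell, and replace each copy by its nearest site.

**Proposition 1.** *Under (B1) and (B2), every rule of order $m$ on $\ell^d$ cells satisfies*

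$$|\mathbb E(\widehat Y-Y^*)|\le C\ell^{-m},\qquad \operatorname{Var}(\widehat Y-Y^*)\le C(\ell^{-\gamma-2\alpha}+\ell^{-2m}).$$

These rules use no knowledge of $\rho$, $p$ or $\alpha$.

## 3 Minimax properties

### 3.1 Optimal rate for a given resolution

We begin with the lower bound.

**Theorem 1.** *Fix $0<\delta\le1/2$ and let $\ell$ be a sufficiently large real number. Suppose that $\Gamma\subset\mathcal S$, finite or not, avoids the open balls of radius $\delta/\ell$ centred at the points of a rotated and translated copy of $\ell^{-1}\mathbb Z^d$. Then*

$$\mathcal R(\Gamma)\ge c(\ell^{-\gamma-2\alpha}+\ell^{-2m}).$$

*The bound $c\ell^{-\gamma-2\alpha}$ already holds under one known Gaussian law, depending on $\ell$, with $\mu=0$, $\sigma=1$ and $|\rho(r)|\le Ce^{-cr}$.*

The holes may occupy an arbitrarily small fixed fraction of the volume. The theorem covers equally spaced continuous transects. It also covers the grid $\Gamma_\ell$, whose resolution is $\sqrt d/(2\ell)$. Combining this case with Proposition 1 gives the optimal rate.

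**Theorem 2.** *For all sufficiently small $\varepsilon$,*

$$\sup_{\epsilon^*(\Gamma)\le\varepsilon}\mathcal R(\Gamma)\asymp\varepsilon^{\gamma+2\alpha}+\varepsilon^{2m}.$$

*The order-$m$ rule of Section 2.2 attains this bound. For $m=1$, so does the nearest-site rule.*

In the plane, with $\alpha=0$, the optimal root mean squared error is thus $\varepsilon^{1/2}$. It improves to $\varepsilon^{3/4}$ for correlations valid in $\mathbb R^3$, and to $\varepsilon$ for those valid in $\mathbb R^4$. The order stated by Roy et al. for constant $\mu$ and $b$ is $\varepsilon^2$.

### 3.2 Exact constants and the choice of sites

In this subsection $\mu=0$, $\sigma=b=1$, $p=d$ and $\alpha=0$. Define

$$V(\Gamma)=\inf_T\sup_{\text{(B1)}}\mathbb E\Big(T-\int Z\,d\lambda\Big)^2,$$

and let $\overline V(\Gamma)$ be the same supremum when $T$ is the unweighted sample mean. For random sites, the supremum is taken after the sites have been drawn.

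**Theorem 3.**

*(i) Let $d=2$ and $N=\ell^2$. As $\ell\to\infty$,*

$$V(\Gamma_\ell)\sim\overline V(\Gamma_\ell)\sim\frac{2}{\pi\sqrt N}.$$

*(ii) Let $d\ge2$. Every set of $N$ sites has $V(\Gamma)\ge(1+\sqrt N)^{-2}$. If one site is drawn independently and uniformly in each of $N=\ell^d$ cells, then $N\overline V(\Gamma)\to1$ in probability. Consequently, $\inf_{|\Gamma|\le N}V(\Gamma)\sim1/N$.*

Part (i) shows that no reweighting or nonlinear processing of grid data improves even the constant. Part (ii) yields a single deterministic design that attains the Monte Carlo error bound, asymptotically, for all isotropic correlations at once.

Roy et al. introduced gridding as a protection against spatial correlation. The next result shows that it can create aliasing in a network that had none.

**Theorem 4.** *Let $d=2$.*

*(i) If $\Gamma$ consists of $N$ independent uniform sites, then $\mathbb E\overline V(\Gamma)\le C/N$. With probability tending to one, the worst-case mean squared error of the nearest-site rule on $\Gamma$ lies between $c(\log N/N)^{1/2}$ and $C(\log N/N)^{1/2}$.*

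*(ii) For small $\varepsilon$, every network with $\epsilon^*(\Gamma)\le\varepsilon$ contains $\lceil1/\varepsilon\rceil$ sites, repetitions allowed, whose unweighted mean has worst-case mean squared error at most $C\varepsilon$.*

In particular, $O(\sqrt N)$ well-chosen sites of an $N$-point square grid achieve the minimax order of the whole grid.

### 3.3 Estimation of the mean function

We return to (1) with timepoints $1,\dots,n$ and $\alpha=0$. The fields $Z_i$ are independent copies of a field satisfying (B1), and (B2) holds at every covariate value. The target is $\mu_b(x)=\int\mu(x,s)b(s)\,ds$. Roy et al. use the estimator

$$\widehat\mu_b(x)=\frac{\sum_iK_i\widehat Y_i}{\sum_iK_i},\qquad K_i=K\Big(\frac{\|X_i-x\|}{h}\Big),\qquad c\mathbf 1_{[0,1]}\le K\le C\mathbf 1_{[0,1]}.\tag{2}$$

We compute each $\widehat Y_i$ by a rule of order $m$ from Section 2.2. The variance in their central limit theorem is proportional to

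$$\sigma_{bb}(x)=\operatorname{Var}\int\sigma(x,s)Z(s)b(s)\,ds,$$

and we index the model by a bound on this quantity.

**(B3)** The function $\mu_b$ is 1-Lipschitz, and $\sigma_{bb}(x')\le v$ for all $x'$.

**Theorem 5.** *Let $X_1,\dots,X_n$ be fixed points of any normed space. Let $\varepsilon$ be sufficiently small and $\varepsilon^d\le v\le1$. Define $h>0$ by*

$$\sum_{i=1}^n(h-\|X_i-x\|)_+^2=v+\varepsilon^\gamma,\tag{3}$$

*and suppose that $h\le1$. Then*

$$\sup_{\max_i\epsilon^*(\Gamma_i)\le\varepsilon}\ \inf_T\ \sup_{\text{(B1)–(B3)}}\mathbb E\{T-\mu_b(x)\}^2\asymp h^2+\varepsilon^{2m}.$$

*The estimator (2) with bandwidth $h$ attains this order.*

By conditioning, the theorem applies to any exogenous covariate process, whatever its temporal dependence. Discrete observation has two costs. It adds a bias $\varepsilon^m$, and it raises the variance per timepoint from $v$ to $v+\varepsilon^\gamma$. The second cost matters for errors that nearly cancel over the region.

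We finally ask when aggregation is asymptotically negligible. Let $\widetilde\mu_b(x)$ be (2) computed from the exact integrals $Y_i^*$. The covariates may now contain lagged responses.

**Corollary 1.** *Assume (B1) and (B2), and let $Z_i$ be independent of $\{X_j:j\le i\}\cup\{Z_j:j<i\}$. Let the networks be deterministic with resolutions at most $\varepsilon_n\to0$. Suppose that $\mathbb P(\|X_i-x\|\le h_n)=\phi_n$ for all $i$, and that $\sum_iK_i/(n\phi_n)$ converges in probability to a positive constant. If*

$$\sqrt{n\phi_n}\,\varepsilon_n^m\to0,\tag{4}$$

*then $\sqrt{n\phi_n}\{\widehat\mu_b(x)-\widetilde\mu_b(x)\}\to0$ in probability. If (4) fails and the covariates are exogenous, there are such networks on which no estimator has this property uniformly over (B2).*

For a nonconstant smooth $b$, condition (A5) requires $\sqrt{n/\phi_n}\,\varepsilon_n\to0$. Already for $m=1$, condition (4) is weaker by the factor $\phi_n$, the small-ball probability.

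## 4 Examples: Decaying and monotone correlations

The least favourable correlation in Theorem 1 depends on $\ell$ and need not be monotone. We now examine how much these features matter. Take $\mu=0$, $\sigma=b=1$ and $p=d$. Let $e(\Gamma,\rho)$ be the smallest mean squared error when $Z$ is Gaussian with known correlation $\rho$.

**Proposition 2.**

*(i) There is a fixed $\rho\in\Phi_d$ with $|\rho(r)|\le e^{-r}$ such that $e(\Gamma_\ell,\rho)\ge c\ell^{1-d}/\log^2\ell$ whenever $\ell$ is a large power of two.*

*(ii) For every large $\ell$ there is a positive decreasing $\rho\in\Phi_d$ with $\rho(r)\le e^{-r}$ and*

$$e(\Gamma_\ell,\rho)\ge\begin{cases}c\ell^{-3/2},&d=2,\\ c\ell^{1-d}/\log\ell,&d\ge3.\end{cases}$$

*(iii) If $d=2$ and $\rho\in\Phi_2$ is nonincreasing, the nearest-site rule has mean squared error at most $C(\epsilon^*)^{4/3}$ on every network.*

In part (i), the conditional law of $Y^*$ given the data is normal with variance $e(\Gamma_\ell,\rho)$. Every estimator therefore has mean absolute error at least $c(\epsilon^*)^{(d-1)/2}/\log(1/\epsilon^*)$. This contradicts Proposition 2 of Roy et al. for one fixed model. The proof of that proposition loses a factor $(\epsilon^*)^{-d-\delta}$ when it sums correlations over cells.

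## 5 Conclusion

Under continuous isotropic correlation and one bounded derivative, the aggregation algorithm of Roy et al. has the best order that a guarantee based on resolution can have. That order is slower than the one they state. A better guarantee requires further assumptions on the field or further information about the sites, and Theorem 3 shows how much a good design gains. On the other hand, the resolution needed for regression is much coarser than (A5) requires.

Two questions remain open. For nonincreasing planar correlations, we have only placed the optimal mean squared error between $\varepsilon^{3/2}$ and $\varepsilon^{4/3}$. Also, the optimal designs of Theorem 3 are obtained by randomization, and we have no explicit construction.

# Supplementary material

## S.1 Proofs of the Results

Let $P_\omega$ be the law of the first $d$ coordinates of $\omega\Theta$. For $p=d$, it is uniform on the sphere of radius $\omega$. For $p>d$, it has density

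$$c\,\omega^{-d}(1-|\xi|^2/\omega^2)^{(p-d-2)/2},\qquad|\xi|<\omega.\tag{S.1}$$

For every finite signed measure $\Delta$ on $\mathcal S$, Schoenberg's representation gives

$$\mathbb E\Big(\int Z\,d\Delta\Big)^2=\int A_\Delta(\omega)\,G(d\omega),\qquad A_\Delta(\omega)=\int|\widehat\Delta|^2\,dP_\omega.\tag{S.2}$$

When $\alpha=0$, the supremum of the left side over (B1) is therefore $\sup_\omega A_\Delta(\omega)$. We also use the standard Bessel bounds

$$|\Omega_d(t)|\le C(1+t)^{-(d-1)/2},\qquad|\Omega_d'(t)|\le C\min\{t,\,t^{-(d-1)/2}\}.\tag{S.3}$$

### S.1.1 Proof of Proposition 1

For an integer $R\ge1$, tile $\mathbb R^d$ by the cubes $Q=R(k+[0,1)^d)$, $k\in\mathbb Z^d$. Divide each $Q$ into unit cubes $q$.

**Lemma 1.** *If $R\le\omega+1$, then $\sum_Q\max_{q\subset Q}P_\omega(q)\le CR^{-\gamma}$.*

*Proof.* The sum is at most one, so we may assume $\omega\ge1$.

If $p=d$, then $P_\omega(q)\le C\omega^{1-d}$, and at most $C(\omega/R)^{d-1}$ cubes $Q$ meet the sphere. If $p\ge d+2$, then $P_\omega(q)\le C\omega^{-d}$, and at most $C(\omega/R)^d$ cubes meet the ball.

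Let $p=d+1$. The density (S.1) is at most $C\omega^{1/2-d}(\omega-|\xi|)^{-1/2}$. A unit cube at distance $t$ from the sphere thus has mass at most $C\omega^{1/2-d}(1+t)^{-1/2}$. Among the cubes $Q$ meeting the ball, at most $C(\omega/R)^{d-1}$ have distance from the sphere in $[jR,(j+1)R)$. The sum is therefore at most

$$CR^{1-d}\omega^{-1/2}\sum_{0\le j\le\omega/R}(1+jR)^{-1/2}\le CR^{1-d}(\omega^{-1/2}+R^{-1})\le CR^{1/2-d}.\qquad\square$$

The next lemma is a form of the large sieve inequality.

**Lemma 2.** *Let $\nu$ be a rule of order $m$ on $\ell^d$ cells, let $\|a\|_{C^m}\le C$, and put $\Delta=a(\nu-\lambda)$. For $1\le R\le\ell$ and $\xi_0\in\mathbb R^d$,*

$$\int_{[-R,R]^d}|\widehat\Delta|^2\le C(R/\ell)^{2m},\qquad\int_{\xi_0+[-\ell,\ell]^d}|\widehat\Delta|^2\le C.$$

*Proof.* Take a smooth $\psi$ supported in the unit ball, with $|\widehat\psi|\ge1$ on $[-1,1]^d$. Put $\psi_R=R^d\psi(R\,\cdot)$. Then

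$$\Delta*\psi_R(y)=\sum_H\int a(s)\psi_R(y-s)\,(\nu_H-\lambda|_H)(ds).$$

At most $C(\ell/R)^d$ terms are nonzero. The integrand has $m$th derivatives bounded by $CR^{d+m}$, and each measure annihilates polynomials of degree less than $m$. By Taylor's theorem, each term is at most $C(R/\ell)^{d+m}$ in modulus. Hence $|\Delta*\psi_R|\le C(R/\ell)^m$. This function is supported in $[-1,2]^d$, so Plancherel's theorem gives the first bound.

For the second, the total variation bounds alone give $|(e^{i\xi_0\cdot s}\Delta)*\psi_\ell|\le C$. Apply Plancherel's theorem again. $\square$

The bias bound in Proposition 1 follows from Taylor's theorem applied to $\mu b$ on each cell. For the variance, take $a=\sigma b$ and use the elementary Sobolev inequality

$$\sup_q|g|^2\le C\sum_{\beta\in\{0,1\}^d}\int_q|\partial^\beta g|^2.$$

The function $\partial^\beta\widehat\Delta$ is the Fourier transform of $(is)^\beta\Delta$, to which Lemma 2 also applies.

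Put $R=\min\{\lfloor\omega\rfloor+1,\ell\}$. If $\omega<\ell$, every cube $Q$ charged by $P_\omega$ lies in $[-R,R]^d$, and we use the first bound of Lemma 2. Otherwise $R=\ell$, and we use the second. In both cases, every such $Q$ satisfies

$$\sum_{q\subset Q}\sup_q|\widehat\Delta|^2\le C(R/\ell)^{2m}.$$

Lemma 1 now yields

$$A_\Delta(\omega)\le C\ell^{-2m}R^{2m-\gamma}\le C(1+\omega)^{2\alpha}\max\{\ell^{-2m},\ell^{-\gamma-2\alpha}\}.\tag{S.4}$$

Integrating against $G$ completes the proof. $\square$

### S.1.2 Proof of Theorem 1

We use the standard device of a test function that vanishes at the sites. Let $f>0$ be the density of the absolutely continuous part of the spectral measure of $Z$ on $\mathbb R^d$. For $u(s)=\int e^{is\cdot\xi}g(\xi)\,d\xi$ with $g$ integrable, put $\|u\|_f^2=\int|g|^2/f$. The Cauchy–Schwarz inequality gives

$$\Big|\int u\,d\Delta\Big|^2=\Big|\int g\widehat\Delta\Big|^2\le\|u\|_f^2\ \mathbb E\Big(\int Z\,d\Delta\Big)^2.\tag{S.5}$$

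Suppose that $Y=Z$ is Gaussian. The best predictor of $Y^*$ is then a limit of finite linear combinations of observations. If $u$ vanishes on $\Gamma$, applying (S.5) to the errors of these combinations gives

$$\inf_T\mathbb E(T-Y^*)^2\ge\Big|\int ub\,d\lambda\Big|^2\Big/\|u\|_f^2.\tag{S.6}$$

Fix a real smooth function $\kappa$, compactly supported in the interior of $\mathcal S$, with $\int\kappa b=1$. Define $L_\omega(r)=\Omega_p(\omega r)$ if $p\le d+1$, and $L_\omega(r)=e^{-\omega^2r^2}$ otherwise. Let $F_\omega$ be the spectral measure of $L_\omega$ on $\mathbb R^d$.

**Lemma 3.** *Let $\rho_0\in\Phi_p$ have a spectral density $f_0\ge c_0(1+|\xi|)^{-\tau}$ on $\mathbb R^d$. Let $\rho$ be a mixture of members of $\Phi_p$ that gives weight $\theta_0>0$ to $\rho_0$ and weight $\theta>0$ to $\rho_0L_\omega$, where $\omega\ge1$. Then, for $|\xi_0|=\omega$,*

$$\|\kappa\|_f^2\le C/\theta_0,\qquad\|\kappa e^{i\xi_0\cdot s}\|_f^2\le C\omega^\gamma/\theta.$$

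*The constant depends on $\rho_0$ only through $c_0$ and $\tau$.*

*Proof.* The Fourier transform of $\kappa$ decays faster than any power, and $f\ge\theta_0f_0$. This proves the first bound.

Next, $F_\omega$ gives mass at least $c\omega^{-\gamma}$ to the unit ball around $\xi_0$. For $p=d$ this is the mass of a spherical cap. For $p=d+1$ it follows from (S.1), and otherwise from the Gaussian density. Hence

$$f(\xi)\ge\theta\,(f_0*F_\omega)(\xi)\ge c\theta\omega^{-\gamma}(1+|\xi-\xi_0|)^{-\tau},$$

which proves the second bound. $\square$

Fix a smooth $\mathbb Z^d$-periodic function of mean one, supported in the open balls of radius $\delta$ around $\mathbb Z^d$. Rescaling, rotating and translating it gives a function $w$ that vanishes on $\Gamma$ and has the expansion

$$w(s)=\sum_{k\in\mathbb Z^d}w_ke^{i\xi_k\cdot s},\qquad w_0=1,\qquad|\xi_k|=2\pi\ell|k|.$$

The moduli $|w_k|$ do not depend on $\ell$ and decay faster than any power. Put $u=\kappa w$. Integration by parts gives $\int ub=1+O(1/\ell)$.

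Let $\rho_0$ be the Matérn correlation whose spectral density on $\mathbb R^d$ is proportional to $(a_0^2+|\xi|^2)^{-\alpha-1-d/2}$. It belongs to $\Phi_p$ and decays exponentially. If $\alpha>0$, choose $a_0$ so small that its moment in (B1) is at most $1/2$. Frequencies add when correlations are multiplied, so the corresponding moment of $\rho_0L_\omega$ is at most $C\omega^{2\alpha}$.

Define

$$\rho=\rho_0\Big(\theta_0+\sum_{k\ne0}\theta_kL_{|\xi_k|}\Big),\qquad\theta_k=c_1\ell^{-2\alpha}|k|^{-d-1-2\alpha},\qquad\theta_0=1-\sum_{k\ne0}\theta_k.$$

For small $c_1$, we have $\theta_0\ge1/2$ and (B1) holds. Also $|\rho|\le\rho_0$. By Lemma 3 and the triangle inequality,

$$\|u\|_f\le C+C\sum_{k\ne0}|w_k|\,\theta_k^{-1/2}|\xi_k|^{\gamma/2}\le C\ell^{\alpha+\gamma/2}.$$

Thus (S.6) gives the bound $c\ell^{-\gamma-2\alpha}$.

Finally, the means $\mu_\pm=\pm c\ell^{-m}u$ satisfy (B2). With the same error field, they give identical data, while their values of $Y^*$ differ by at least $c\ell^{-m}$. Hence $\mathcal R(\Gamma)\ge c\ell^{-2m}$. $\square$

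For the grid $\Gamma_\ell$ we will use the simpler test function

$$u_\ell(s)=\kappa(s)\{1+\cos(2\pi\ell s_1)\}.\tag{S.7}$$

It vanishes on $\Gamma_\ell$ and satisfies $\int u_\ell b=1+O(1/\ell)$ and $\|u_\ell\|_{C^m}\le C\ell^m$.

### S.1.3 Proof of Theorem 3

**Upper bound in (i).** Let $\nu$ be uniform on $\Gamma_\ell$. It suffices to show that $\limsup\ell A_{\nu-\lambda}(\omega_\ell)\le2/\pi$ along any sequence with $r_\ell=\omega_\ell/(2\pi\ell)\to r\in[0,\infty]$.

If $r=0$, then (S.4) with $m=\gamma=1$ gives $\ell A_{\nu-\lambda}(\omega_\ell)\le C(1+\omega_\ell)/\ell\to0$.

Let $r>0$. Since $|\widehat\lambda(\xi)|\le C/|\xi|$, we have $\ell A_\lambda(\omega_\ell)\to0$, so it is enough to bound $\ell A_\nu(\omega_\ell)$. We have

$$|\widehat\nu(2\pi\ell y)|^2=D(y_1)D(y_2),\qquad D(t)=\frac{\sin^2(\pi\ell t)}{\ell^2\sin^2(\pi t)}.$$

The function $D$ has period one, is at most one, and integrates to $1/\ell$ over a period. At distance at least $\zeta$ from the integers, it is at most $(2\ell\zeta)^{-2}$.

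Fix $0<\zeta<\min(1,r)/4$ and average over the circle $|y|=r_\ell$. Consider the part of the circle in the square $|y-k|_\infty\le\zeta$, where $k\in\mathbb Z^2\setminus\{0\}$ and, say, $|k_1|\ge|k_2|$. There the normalized arc length is $dy_2/(2\pi|y_1|)$. Bound $D(y_1)$ by one and integrate $D(y_2)$. For large $\ell$ the circle misses the square around zero, and we obtain

$$\ell A_\nu(\omega_\ell)\le\frac1{4\ell\zeta^2}+\frac1{2\pi}\sum_{k:\,||k|-r_\ell|\le2\zeta}\frac1{|k|_\infty-\zeta}.\tag{S.8}$$

Suppose that $r=\infty$. A disc of radius $t$ centred at zero contains $\pi t^2+O(t^{2/3})$ lattice points (Sierpiński, 1906). The sum therefore has $8\pi\zeta r_\ell+o(r_\ell)$ terms, each at most $C/r_\ell$. Letting $\ell\to\infty$ and then $\zeta\to0$ gives the limit zero.

If $r<\infty$, the same limits in (S.8) give the bound $(2\pi)^{-1}\sum_{|k|=r}|k|_\infty^{-1}$. We claim that this sum is at most four. Each representation $r^2=j^2+j'^2$ in integers $j\ge j'\ge0$ contributes at most $8/j$, and distinct representations have distinct $j\in[r/\sqrt2,r]$.

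- For $r^2=1$ and $r^2=2$, the sum equals four.
- For $2<r^2<25$, there is at most one representation, and it has $j\ge2$.
- For $25\le r^2\le72$, there are at most two (two occur for $25$, $50$ and $65$), and each has $j\ge4$.
- For $r^2>72$, we have $j\ge7$, so the sum is at most $8(1/7+\log\sqrt2)<4$.

This proves $\limsup\ell\overline V(\Gamma_\ell)\le2/\pi$.

**Lower bound in (i).** Fix $0<\theta<1$, put $\omega=2\pi\ell$, and let $Z$ be Gaussian with

$$\rho(r)=\theta e^{-r}+(1-\theta)J_0(\omega r).$$

The best predictor is $\int Z\,d\nu_\ell$ for a signed measure $\nu_\ell$ on $\Gamma_\ell$. By the upper bound, its error is at most $C/\ell$.

The spectral density of $e^{-r}$ is comparable to $(1+|\xi|)^{-d-1}$. Apply (S.5) to $e^{i\xi\cdot s}$ times a smooth cutoff equal to one on $\mathcal S$. It follows that $\widehat\nu_\ell\to\widehat\lambda$ uniformly on bounded sets.

The modulus $|\widehat\nu_\ell|$ is $\omega\mathbb Z^2$-periodic. Consider the four arcs of length $2M$ on the circle $|\xi|=\omega$ centred at $(\pm\omega,0)$ and $(0,\pm\omega)$. After translation to the origin, each converges to a segment of a coordinate axis. On the arcs themselves, $\widehat\lambda\to0$ uniformly. The circle has length $4\pi^2\ell$, so

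$$\liminf_\ell\ \ell A_{\nu_\ell-\lambda}(\omega)\ge\frac4{4\pi^2}\int_{-M}^M\frac{\sin^2(t/2)}{(t/2)^2}\,dt.$$

The right side tends to $2/\pi$ as $M\to\infty$. Since $V(\Gamma_\ell)\ge(1-\theta)A_{\nu_\ell-\lambda}(\omega)$ and $\theta$ is arbitrary, part (i) follows.

**Lower bound in (ii).** Take $Z$ Gaussian with $\rho(r)=\theta+(1-\theta)e^{-tr}$, and let $t\to\infty$. The joint covariance matrix of $\int Z\,d\lambda$ and the observations converges to that of $(W,W+W_1,\dots,W+W_N)$. Here $W\sim N(0,\theta)$ and $W_j\sim N(0,1-\theta)$ are independent. The conditional variance therefore tends to $\{1/\theta+N/(1-\theta)\}^{-1}$. For $\theta=(1+\sqrt N)^{-1}$, this equals $(1+\sqrt N)^{-2}$.

**Upper bound in (ii).** We need to control all frequencies at once. Let $s_1,\dots,s_N$ be independent sites with laws $\lambda_1,\dots,\lambda_N$ on $\mathcal S$. Write $\nu_N$ for their empirical measure and $\bar\lambda=N^{-1}\sum_i\lambda_i$. Define

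$$\Psi_\omega(s,s')=\Omega_d(\omega|s-s'|)\mathbf 1_{\{s\ne s'\}},\qquad I=\iint_{s\ne s'}|s-s'|^{-3/2}\,d\bar\lambda\,d\bar\lambda,$$

$$\eta_{ij}(\omega)=\iint\Psi_\omega\,d(\delta_{s_i}-\lambda_i)\,d(\delta_{s_j}-\lambda_j),\qquad U(\omega)=\frac1N\sum_{i\ne j}\eta_{ij}(\omega).$$

Then

$$A_{\nu_N-\bar\lambda}(\omega)=\sum_s(\nu_N\{s\}-\bar\lambda\{s\})^2+\frac1{N^2}\sum_i\eta_{ii}(\omega)+\frac{U(\omega)}N.\tag{S.9}$$

**Lemma 4.** *If $I<\infty$, then $\mathbb E\sup_\omega U(\omega)^4\le CI$ and $\mathbb E\sup_\omega A_{\nu_N-\bar\lambda}(\omega)\le C(1+I^{1/4})/N$.*

*Proof.* Martingale differences $M_j$ satisfy $\|\sum M_j\|_4^2\le C\sum\|M_j\|_4^2$ (Burkholder, 1973). Apply this first to $M_j=\sum_{i<j}\eta_{ij}$. Apply it again to each inner sum, whose terms are independent and centred given $s_j$. The same argument applies to the derivative $U'$. After Cauchy–Schwarz, we obtain

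$$\mathbb E\{U^4+(U')^4\}\le\frac C{N^2}\sum_{i\ne j}\mathbb E\{\eta_{ij}^4+(\eta_{ij}')^4\}\le CI(1+\omega)^{-3/2}.\tag{S.10}$$

The last step uses Jensen's inequality and the following consequence of (S.3), valid for $s\ne s'$:

$$\Psi_\omega^4+(\partial_\omega\Psi_\omega)^4\le C(1+\omega|s-s'|)^{-2}\le C(1+\omega)^{-3/2}|s-s'|^{-3/2}.$$

By dominated convergence, $U(\omega)\to0$ as $\omega\to\infty$. Therefore

$$\sup_\omega U^4\le4\int_0^\infty|U|^3|U'|\,d\omega\le\int_0^\infty\{3U^4+(U')^4\}\,d\omega.\tag{S.11}$$

Taking expectations proves the first claim.

The first term of (S.9) is the integral of $\mathbf 1_{\{s=s'\}}$ against $(\nu_N-\bar\lambda)^{\otimes2}$. When it is expanded in $i$ and $j$, the terms with $i\ne j$ have mean zero, so its mean is at most $1/N$. Since $|\eta_{ii}|\le4$, the second claim follows. $\square$

Now let the $\lambda_i$ be uniform on the $N=\ell^d$ cells. Then $\bar\lambda=\lambda$, $I\le C$, and the first term of (S.9) equals $1/N$ almost surely.

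For $i\ne j$, the Lipschitz continuity of $\Omega_d(\omega r)$ and $r\Omega_d'(\omega r)$ in $r$ gives $|\eta_{ij}|+|\eta_{ij}'|\le C(1+\omega)/\ell$. Thus the left side of (S.10) tends to zero for each fixed $\omega$. Dominated convergence in (S.11) gives $\sup_\omega|U|\to0$ in probability.

For the remaining term, put

$$g(t,y)=\int_{\mathcal S}\Omega_d(t|y-s|)\,ds,\qquad\bar g(t)=\int_{\mathcal S}g(t,y)\,dy\ge0.$$

Then $\eta_{ii}(\omega)=\bar g(\omega/\ell)-2g(\omega/\ell,y_i)$, where the relative positions $y_i$ of the sites in their cells are independent and uniform on $\mathcal S$. The function $g$ extends continuously to the compact set $[0,\infty]\times\mathcal S$. By the uniform law of large numbers, $N^{-1}\sum_i\eta_{ii}(\omega)=-\bar g(\omega/\ell)+o_{\mathbb P}(1)$ uniformly in $\omega$.

Hence $N\overline V(\Gamma)\le1+o_{\mathbb P}(1)$, and the lower bound gives convergence to one. For general $N$, use $\lfloor N^{1/d}\rfloor^d$ sites. $\square$

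### S.1.4 Proof of Theorem 4

**(i)** The first claim is Lemma 4 with $\lambda_i=\lambda$.

By the coupon collector threshold, applied to square cells, $\epsilon^*(\Gamma)\asymp(\log N/N)^{1/2}$ with probability tending to one. The nearest-site rule $\nu$ has $\ell\asymp1/\epsilon^*$, so Proposition 1 gives its upper bound.

For its lower bound, put $\varrho(s)=\operatorname{dist}(s,\Gamma)$. Since $\mathbb P\{\varrho(s)>t\}\le e^{-cNt^2}$, we have $\mathbb E\int\varrho\,d\lambda\le CN^{-1/2}$. Hence $\ell\int\varrho\,d\lambda\to0$ in probability.

For a cell $H$ with centre $c_H$, let $t_H=\min\{1,\ell\varrho(c_H)\}$. The disc of radius $t_H/(2\ell)$ around $c_H$ lies in $H$, and $\varrho\ge t_H/(2\ell)$ on it. Therefore

$$\Big(\ell^{-2}\sum_Ht_H\Big)^3\le\ell^{-2}\sum_Ht_H^3\le C\ell\int\varrho\,d\lambda=o_{\mathbb P}(1).$$

If $\nu^0$ is uniform on $\Gamma_\ell$, it follows that

$$\sup_{|\xi|\le2\pi\ell}|\widehat\nu(\xi)-\widehat{\nu^0}(\xi)|\le2\pi\ell^{-2}\sum_Ht_H=o_{\mathbb P}(1).$$

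Consider the arc of length two on $|\xi|=2\pi\ell$ centred at $(2\pi\ell,0)$. On this arc, $|\widehat{\nu^0}|\ge1/2$ for large $\ell$, and $\widehat\lambda\to0$. Thus $A_{\nu-\lambda}(2\pi\ell)\ge c/\ell$ with probability tending to one.

**(ii)** Take $\ell=\lfloor1/(4\varepsilon)\rfloor$, and let $\nu$ be uniform on the sites nearest to the $\ell^2$ cell centres. This is a rule of order one, so $\sup_\omega A_{\nu-\lambda}\le C\varepsilon$. Its atoms are $1/(2\ell)$-separated, so $I\le C$ when $\bar\lambda=\nu$.

Draw $N=\lceil1/\varepsilon\rceil$ sites independently from $\nu$. By Lemma 4, some outcome has $\sup_\omega A_{\nu_N-\nu}\le C\varepsilon$. Finally, $A_{\nu_N-\lambda}\le2A_{\nu_N-\nu}+2A_{\nu-\lambda}$. $\square$

### S.1.5 Proof of Theorem 5

**Upper bound.** Let $J$ be the number of indices with $\|X_i-x\|\le h$. By (3), $J\ge1$ and $Jh^2\ge v+\varepsilon^\gamma$. The weights in (2) sum to one and are at most $C/J$. By Proposition 1 and (B3), the bias is at most $h+C\varepsilon^m$. By independence, the variance is at most

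$$C(v+\varepsilon^\gamma+\varepsilon^{2m})/J\le C(h^2+\varepsilon^{2m}).$$

**Lower bound.** Use the grid $\Gamma_\ell$ at every timepoint, with $\ell=\lceil C_*/\varepsilon\rceil$ for a large constant $C_*\ge\sqrt d$. Put $\omega=2\pi\ell$. Take $\sigma=1$ and Gaussian errors with

$$\rho(r)=\frac v2e^{-r}+\Big(1-\frac v2\Big)e^{-r}L_\omega(r).$$

We first check that $\sigma_{bb}\le v$. The first component contributes at most $v/2$. The function $e^{-r}L_\omega$ has spectral density $f_0*F_\omega$, where $f_0\asymp(1+|\xi|)^{-d-1}$. We use three bounds.

- Every unit cube has $F_\omega$-mass at most $C\omega^{-\gamma}$. Hence $f_0*F_\omega\le C\omega^{-\gamma}$ everywhere.
- On $|\xi|\le\omega/2$, the measure $F_\omega$ has density at most $C\omega^{-d}$. Hence $f_0*F_\omega\le C\omega^{-d}$ on $|\xi|\le\omega/4$.
- Extended by zero, $b$ satisfies $\int|b(s+y)-b(s)|^2ds\le C|y|$. Plancherel's theorem and averaging over $|y|\le1/\omega$ give $\int_{|\xi|>\omega/4}|\widehat b|^2\le C/\omega$.

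The second component therefore contributes at most $C(\omega^{-d}+\omega^{-\gamma-1})\le C\omega^{-d}$. For large $C_*$, this is at most $\varepsilon^d/2\le v/2$.

Let $\Sigma$ be the covariance matrix of $Z$ on $\Gamma_\ell$, and let $\boldsymbol\kappa$ be the vector of values of $\kappa$ there. The functions $\kappa$ and $-\kappa\cos(\omega s_1)$ agree on $\Gamma_\ell$. By (S.5) and Lemma 3,

$$\boldsymbol\kappa^\top\Sigma^{-1}\boldsymbol\kappa=\sup_{z\ne0}\frac{(z^\top\boldsymbol\kappa)^2}{z^\top\Sigma z}\le C\min\{v^{-1},\omega^\gamma\}\le\frac C{v+\varepsilon^\gamma}.$$

Consider $\mu_\pm(x',s)=\pm c_1(h-\|x'-x\|)_+\kappa(s)$. For small $c_1$, both satisfy (B2) and (B3). By (3), the Kullback–Leibler divergence between the two data laws is

$$2c_1^2\,\boldsymbol\kappa^\top\Sigma^{-1}\boldsymbol\kappa\sum_i(h-\|X_i-x\|)_+^2\le C.$$

The targets differ by $2c_1h$. The two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the risk is at least $ch^2$.

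The means $\pm c\ell^{-m}u_\ell(s)$ from (S.7) also satisfy the assumptions. They give identical data, and their targets differ by at least $c\varepsilon^m$. This gives the term $\varepsilon^{2m}$. $\square$

### S.1.6 Proof of Corollary 1

Write $\widehat Y_i-Y_i^*=\beta_i+e_i$, where $\beta_i$ comes from the mean and $e_i$ from the error field. By Proposition 1, $|\beta_i|\le C\varepsilon_n^m$. The variables $K_ie_i$ are martingale differences with second moments at most $C\phi_n(\varepsilon_n^\gamma+\varepsilon_n^{2m})$. Hence

$$\sqrt{n\phi_n}\{\widehat\mu_b(x)-\widetilde\mu_b(x)\}=O_{\mathbb P}\big(\sqrt{n\phi_n}\,\varepsilon_n^m+\varepsilon_n^{\gamma/2}+\varepsilon_n^m\big).$$

Conversely, use $\Gamma_\ell$ with $\ell=\lceil\sqrt d/\varepsilon_n\rceil$, and the means $\pm c\ell^{-m}u_\ell$. With the same covariates and errors, the two data sets coincide. Whenever $\sum_iK_i>0$, the two values of $\widetilde\mu_b(x)$ differ by at least $c\varepsilon_n^m$. If (4) fails, no estimator is within $o_{\mathbb P}((n\phi_n)^{-1/2})$ of both. $\square$

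### S.1.7 Proof of Proposition 2

Put $\omega=2\pi\ell$, and let $\rho_0$ be as in Lemma 3. Suppose that $\rho$ gives weight at least $1/2$ to $\rho_0$ and weight $\theta$ to $\rho_0(r)\Omega_d(\omega r)$. For large $\ell$, (S.6), (S.7) and Lemma 3 give

$$e(\Gamma_\ell,\rho)\ge c\,\theta\,\ell^{1-d}.\tag{S.12}$$

**(i)** Apply (S.12) with $\rho_0(r)=e^{-r}$ and

$$\rho(r)=\frac{e^{-r}}2\Big\{1+\sum_{j\ge1}\frac{\Omega_d(2\pi2^jr)}{j(j+1)}\Big\}.$$

**(ii)** Take $\rho(r)=e^{-r}g(r)\{1-\theta+\theta\Omega_d(\omega r)\}$, where

$$(g(r),\theta)=\begin{cases}\big(e^{-\sqrt r},\ c_1\omega^{-1/2}\big),&d=2,\\ \big((1+\omega^2r^2)^{-1/\log\omega},\ c_1/\log\omega\big),&d\ge3.\end{cases}$$

Both choices of $g$ are Gaussian scale mixtures, so $\rho\in\Phi_d$. For small $c_1$, the factor in braces lies in $[1/2,1]$, and

$$(\log\rho)'(r)\le-1+\frac{g'(r)}{g(r)}+2\theta\omega|\Omega_d'(\omega r)|.$$

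By (S.3), $|\Omega_2'(t)|\le Ct^{-1/2}$, and $|\Omega_d'(t)|\le Ct/(1+t^2)$ for $d\ge3$. In both cases the last term is at most $-g'/g$ when $c_1$ is small. Thus $\rho$ is positive and decreasing.

It remains to check that $\rho_0=e^{-r}g$ satisfies the hypothesis of Lemma 3 uniformly in $\ell$. Take a fixed, even, integrable function $\psi\ge0$ with $\psi(0)>0$ and $\widehat\psi\le\mathbf 1_{\{|\xi|\le1\}}$, such as a rescaled product of Fejér kernels. We have $g\ge0$ everywhere and $g\ge e^{-3}$ on $[0,1]$. The spectral measure of $g$ therefore gives the unit ball mass at least $\int\psi(s)g(|s|)\,ds\ge c$. Hence $\rho_0$ has spectral density at least $c(1+|\xi|)^{-d-1}$, and (S.12) applies.

**(iii)** We use the classical smoothing argument for the circle problem. Let $\nu$ be the nearest-site rule and $\Delta=\nu-\lambda$. Write $\langle g\rangle=\iint g(s-s')\,\Delta(ds)\Delta(ds')$, and let $B_r$ be the disc of radius $r$ around zero. Since $\Delta$ has total mass zero, the mean squared error equals

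$$\int_0^{\sqrt2}\langle\mathbf 1_{B_r}\rangle\,(-d\rho)(r).$$

The measure $-d\rho$ is nonnegative with mass at most two. It therefore suffices to bound $\langle\mathbf 1_{B_r}\rangle$ from above.

For $0<\zeta\le1$, let $g$ be the convolution of $\mathbf 1_{B_{r+\zeta}}$ with a standard mollifier supported in $B_\zeta$. Then $g\ge\mathbf 1_{B_r}$ and $\int(g-\mathbf 1_{B_r})\le C\zeta$. Because $\nu\ge0$, only the two cross terms in $\langle g-\mathbf 1_{B_r}\rangle$ can be negative, and each is at most $C\zeta$ in modulus. Thus $\langle\mathbf 1_{B_r}\rangle\le\langle g\rangle+C\zeta$.

Uniformly in $r\le\sqrt2$,

$$|\widehat g(\xi)|\le C(1+|\xi|)^{-3/2}(1+\zeta|\xi|)^{-1}.$$

The two bounds of Lemma 2, with $m=1$, give $\int_{|\xi|\le R}|\widehat\Delta|^2\le C(R/\ell)^2$ for every $R\ge1$. Summing over dyadic annuli,

$$\langle g\rangle\le C\int|\widehat g|\,|\widehat\Delta|^2\le C\ell^{-2}\zeta^{-1/2}.$$

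Taking $\zeta=\ell^{-4/3}$ completes the proof. $\square$
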